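# Solving Connection Laplacians and Fast-Forwarding Random Walks with Few Group Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that connection Laplacians can be solved by computing in the group that labels their edges. Suppose that the $m$ edges carry elements of any group of $r\times r$ unitary matrices, that the weights are at most $1$, and that the Laplacian has an inverse of norm at most $\kappa$. Our randomized algorithm performs $m\,\mathrm{polylog}(mr\kappa)$ group multiplications. It then solves each system to accuracy $\epsilon$ by applying group elements to vectors, and adding vectors, $m\,\mathrm{polylog}(mr\kappa)\log(1/\epsilon)$ times. It never inspects a label or adds two labels. For structured labels, such as tensor products of $2\times2$ unitaries, the arithmetic cost is nearly linear in $mr$, although the blocks have $mr^2$ entries.

We also prove that the random walk generated by any list of $k$ elements of any finite group $G$ can be fast-forwarded. Its position at time $T$ can be sampled to total variation distance $\epsilon$ with $\mathrm{poly}(k,\log|G|,\log T,1/\epsilon)$ multiplications. The walk need not be symmetric, lazy, or close to mixed.

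## 1 Introduction

This paper presents two algorithms that compress long random walks on a group into short lists of group elements. Both build their lists by multiplication alone.

1. The first solves linear equations in connection Laplacians of large dimension. Kyng, Lee, Peng, Sachdeva and Spielman [KLP+16] gave a nearly linear time solver for these matrices, treating the dimension $r$ of the labels as a constant. Their algorithm works with dense $r\times r$ blocks, so it gains nothing when the labels have short descriptions and can be applied quickly. Krylov methods do exploit such structure, but their iteration counts grow polynomially with the condition number. Our solver exploits the structure, and its overhead is polylogarithmic in both the dimension and the condition number.

2. The second samples the position of a random walk on a finite group at an exponentially large time. Repeated squaring does this for one generator. Babai [Bab91] and Dixon [Dix08] showed how to sample the uniform distribution, which is the limit of a lazy walk. Fast samplers at arbitrary times are known for abelian Cayley graphs [BPR22]. We know of no earlier sampler for arbitrary groups and arbitrary times.

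Like the solvers of [PS14, KLP+16], both algorithms alternate between lengthening walks and sparsifying the result. We sparsify by sampling words in the current generators, so that every object we store is a group element. This raises two difficulties.

The first is drift. If a sample uses one generator slightly too often, the error is amplified every time the walks are lengthened. We therefore sample words so that each generator is used *exactly* as often as it should be. The remaining error is of second order. Derandomized squaring [RV05, AKM+20, OSP23] also has this property and also works in any group, but it multiplies the number of generators at every level. Our lists grow at most additively.

The second difficulty is to show that a few random words suffice. For ordinary Laplacians, Kyng and Sachdeva [KS16] and Sachdeva and Zhao [SZ23] use the triangle inequality for effective resistance, which bounds the leverage of a walk by a linear function of its length. This fails for connections. On one vertex with a loop labeled $e^{i\varphi}$, for tiny $\varphi$, going around the loop $\tau$ times multiplies the leverage by about $\tau^2$. For the solver, we replace the triangle inequality by a martingale estimate for *random* words. For the sampler, we use the fact that a long list of elements of a finite group satisfies many short relations.

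### 1.1 Connection Laplacians over a Group

Let $\Gamma$ be a group of $r\times r$ unitary matrices, whose elements may be stored in any form. We count three kinds of operations. A *multiplication* forms $gh$ from $g,h\in\Gamma$. An *action* forms $gx$ from $g\in\Gamma$ and $x\in\mathbb C^r$. A *vector operation* forms a linear combination of two vectors in $\mathbb C^r$. All arithmetic is exact, and we may draw uniform random real numbers.

**Definition 1.1.** A *labeled cycle system* is a directed multigraph, together with a partition of its $m$ edges into closed walks. Each edge $e$ has a label $g_e\in\Gamma$ and a weight $w_e\in(0,1]$, and edges of the same closed walk have the same weight. Its *Laplacian* acts on vectors with one block $x_u\in\mathbb C^r$ per vertex by
$$(Lx)_u=\sum_{e=(u,v)}w_e\,(x_u-g_ex_v).$$

An undirected edge is a closed walk of length two with labels $g$ and $g^{-1}$. It contributes $w\|x_u-gx_v\|^2$ to the quadratic form. So every connection Laplacian has this form after scaling.

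The definition also covers non-Hermitian matrices. After adjoining the unit scalars to $\Gamma$, loops on a single vertex give every matrix $I-\sum_ic_ig_i$ with $\sum_i|c_i|\le1$.

**Theorem 1.2 (Solving over a group).** *There is a randomized algorithm that is given a cycle system without its labels, and numbers $r$ and $\kappa\ge2$. In time $m\,\mathrm{polylog}(mr\kappa)$ it writes a straight-line program with two parts. The first performs $m\,\mathrm{polylog}(mr\kappa)$ multiplications, starting from the labels. The second applies a linear operator $Z$ using $m\,\mathrm{polylog}(mr\kappa)$ actions and vector operations.*

*For every group $\Gamma$ of $r\times r$ unitaries, and every fixed labeling for which $L$ is invertible with $\|L^{-1}\|\le\kappa$, with probability at least $1-1/(mr\kappa)$,*
$$\|I-ZL\|\le1/2.$$

Thus $\lceil\log_2(1/\epsilon)\rceil$ steps of $x\leftarrow x+Z(b-Lx)$, starting from zero, give $\|x-L^{-1}b\|\le\epsilon\|L^{-1}b\|$. Here are three special cases. The notation $\widetilde O$ hides a factor $\mathrm{polylog}(mr\kappa)\log(1/\epsilon)$.

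- Suppose the labels are tensor products of $2\times2$ unitaries. A multiplication costs $O(\log r)$ and an action costs $O(r\log r)$, so the solver takes time $\widetilde O(mr)$.
- The same bound holds for Clifford unitaries on $\log_2r$ qubits. They can be stored as short circuits [AG04] together with a phase. The phase of a product is found by acting on one vector.
- Let $U_i,V_i$ be $n\times n$ unitaries and let $\sum_{i=1}^m|c_i|\le1$. A nonsingular matrix equation $X-\sum_ic_iU_iXV_i=Y$ can be solved at the cost of $\widetilde O(m)$ products of $n\times n$ matrices.

**Theorem 1.3 (Fast-forwarding).** *Let $g_1,\dots,g_k$ be elements, not necessarily distinct, of a group of order at most $2^h$, where $h\ge1$ is an integer. Let $T\ge2$ and $0<\epsilon<1$. There is a randomized algorithm whose output is within total variation distance $\epsilon$ of $g_{i_1}g_{i_2}\cdots g_{i_T}$, where the indices are independent and uniform. It uses*
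$$O\big((k+\epsilon^{-2}h^7\log^4T)\log^2T\big)$$
*multiplications, in $O(\log T)$ parallel rounds. Its random choices depend only on $k,h,T$ and $\epsilon$.*

For permutation groups, and for matrix groups over finite fields, this is polynomial time even when $T$ is written in binary. As a consequence, consider deciding whether such a walk on a permutation group is, at time $T$, within distance $1/10$ of uniform or at distance at least $9/10$. The problem reduces to Statistical Difference, and so lies in SZK [SV03]. The analogous problem for Markov chains described by circuits is PSPACE-complete [BBM11].

Sections 2 and 3 describe the algorithms and derive both theorems from a sequence of lemmas. The appendices prove the lemmas.

## 2 Background

Unsubscripted norms are Euclidean norms and operator norms. The letter $C$ denotes absolute constants.

Call $A$ *accretive* if $A+A^*$ is positive definite, and put $\|x\|_A^2=x^*(A+A^*)x$. An accretive matrix has an accretive inverse, and
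$$\|A^{-1}x\|_A=\|(A^*)^{-1}x\|_A=\|x\|_{A^{-1}}.\tag{1}$$
Following [CKP+17], we write $A'\approx_\delta A$ if $|y^*(A'-A)x|\le\delta\|x\|_A\|y\|_A$ for all $x,y$.

**Fact 2.1.** *Let $A$ be accretive, and let $A'\approx_\delta A$ with $\delta<1/2$.*

1. *$(1-2\delta)\|x\|_A^2\le\|x\|_{A'}^2\le(1+2\delta)\|x\|_A^2$.*
2. *If $A''\approx_\gamma A'$, then $A''\approx_{\delta+2\gamma}A$.*
3. *$A'^{-1}\approx_{\delta/(1-2\delta)}A^{-1}$.*
4. *If $\delta<1/4$ and $c\ge0$, then $(A'^{-1}+cI)^{-1}\approx_{\delta/(1-4\delta)}(A^{-1}+cI)^{-1}$.*

A *pool* is a list of terms $(w_i,U_i)$, where $w_i>0$ and $U_i$ is an $N\times N$ unitary. Its *mass* is $\sum_iw_i$. We refer to a pool by its matrix $L=\sum_iw_i(I-U_i)$. Put $D_i=U_i-I$. Then $D_i^*D_i=D_iD_i^*$, and
$$E:=L+L^*=\sum_iw_iD_i^*D_i.\tag{2}$$
By Cauchy–Schwarz,
$$\max\big(\|Lx\|^2,\|L^*x\|^2\big)\le\Big(\sum_iw_i\Big)\,x^*Ex.\tag{3}$$

Fix $t\ge1$ and a pool of mass at most $2$. A *random letter* is $U_i$ with probability $w_i/2$, and is the identity with the remaining probability. Its mean is $Q=I-L/2$. With $q=2t/(1+2t)$,
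$$P:=(I+tL)^{-1}=\sum_{\tau\ge0}(1-q)q^\tau Q^\tau.\tag{4}$$
So $P$ is a contraction. It is the mean of the pool's *random word*, a product of independent random letters whose length $\tau$ is geometric with mean $2t$.

**Fact 2.2.** *Let $L$ be an accretive pool of mass at most $2$, and let $S=I-P=tLP$. Then*
$$\|x\|_S^2=t\|Px\|_L^2+2\|Sx\|^2=t\|P^*x\|_L^2+2\|S^*x\|^2,\qquad\|x\|_L^2\le9t\|x\|_S^2.$$

We use three known inequalities. The first two are the matrix Azuma and Freedman inequalities [Tro12, Tro11]. The third follows from the 2-smoothness of the Schatten $p$-norm [BCL94], with $p=2+\log N$.

**Fact 2.3.** *Let $X_1,X_2,\dots$ be a finite martingale difference sequence of $N\times N$ matrices with sum $X$, and let $u\ge\log2N$.*

1. *If $\|X_i\|\le c_i$, then $\|X\|\le C(u\sum_ic_i^2)^{1/2}$ with probability at least $1-e^{-u}$.*
2. *Suppose $\|X_i\|\le R$, and both $\sum_i\mathbb E_{i-1}X_iX_i^*$ and $\sum_i\mathbb E_{i-1}X_i^*X_i$ always have norm at most $\sigma^2$. Then $\|X\|\le C(\sigma\sqrt u+Ru)$ with probability at least $1-e^{-u}$.*
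3. *$\mathbb E\|X\|^2\le C\log(2N)\sum_i\mathbb E\|X_i\|^2$.*

## 3 Overview of the algorithms

We first solve equations in a single pool $L_0$ with $k$ terms, mass at most $1$, and $\|L_0^{-1}\|\le\kappa$, where $\kappa\ge2$. By (3), $L_0+L_0^*\succeq\kappa^{-2}I$. Section 3.4 reduces graphs to this case.

Set
$$\lambda=\lceil C_0\log(Nk\kappa)\rceil,\qquad t=C_1\lambda^2,\qquad\delta=\frac1{1000\lambda^2},$$
and let $d$ be the least integer with $t^d\ge\kappa/\delta$. The integers $C_1$ and $C_2$ (used below) are large constants, and $C_0$ is chosen last. This lets us assume that $d\le\lambda$, and that each of the finitely many polynomials in $N,k,\kappa,\lambda$ that we meet is at most $e^\lambda$.

### 3.1 Schur Complement Chains

A pool is a graph with one vertex, so it has no subset of vertices to eliminate. We attach a new vertex by an edge labeled $I$, and eliminate the old one. The Schur complement of
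$$\begin{bmatrix}tL+I&-I\\-I&I\end{bmatrix}$$
onto the second block is $I-(I+tL)^{-1}$. By (4), this is again a pool, except that it has infinitely many terms. We replace it by a short pool and repeat. The result is an analog of the Schur complement chains of [KLP+16].

**Definition 3.1.** A *chain* for $L_0$ is a sequence of pools $L_0,\dots,L_{d-1}$, each of mass at most $2$, with $L_{j+1}\approx_\delta I-(I+tL_j)^{-1}$ for $j<d-1$.

**Lemma 3.2.** *Suppose every pool in a chain has at most $s$ terms, and let $0<\epsilon<1/2$. One can apply a linear operator $Z$ with $\|Z-L_0^{-1}\|\le\epsilon$ using $s\,\mathrm{poly}(\lambda)\log(1/\epsilon)$ actions and vector operations on $\mathbb C^N$. The scalar coefficients do not depend on the unitaries.*

### 3.2 Balanced Sampling of Words

For a word $\omega=(i_1,\dots,i_\tau)$, let $U_\omega=U_{i_1}\cdots U_{i_\tau}$. Telescoping twice gives
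$$U_\omega-I=\sum_jD_{i_j}+R_\omega,\qquad R_\omega=\sum_{j<l}D_{i_j}U_{i_{j+1}}\cdots U_{i_{l-1}}D_{i_l}.\tag{5}$$
Each term of $R_\omega$ has a factor $D_i$ on both sides. It can therefore be bounded in terms of $\|x\|_L\|y\|_L$, as our notion of approximation requires. The first sum has no such bound. However, it depends only on how often each letter occurs, and we can preserve those counts exactly.

**Lemma 3.3.** *Consider a random word of length at most $\ell$ over $n$ letters, whose letters are independent, identically distributed, and independent of the length. In time $\mathrm{poly}(n,\ell)$ one can sample a probability measure $\sigma$ on words such that:*

1. *$\sigma$ is supported on at most $n+1$ words;*
2. *$\mathbb E\sigma$ is the law of the random word;*
3. *for each letter, its mean number of occurrences under $\sigma$ is not random.*

One such sample is not concentrated. We divide the pool into random bins and take an independent sample in each. A bin returns about as many words as it had letters, so the pool grows only additively.

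Input terms of very small weight need separate treatment. We call a term of $L_0$ *waiting* if its weight is below a threshold $\xi/k$. All other terms are *active*. A waiting term is only rescaled at each level, until it reaches the threshold.

The remaining parameters are
$$\theta=\delta/t^2,\qquad\xi=\theta^2/4,\qquad\ell=9t\lambda,\qquad\bar v=400k\lambda^2,\qquad a=k/\xi+t\bar v,$$
$$B=\big\lceil C_2\lambda(t\ell^2a/\delta)^2\big\rceil,\qquad\eta=\theta^2/(C_2\lambda B^2a^2).$$
They and their reciprocals are all at most $\mathrm{poly}(k,\lambda)$.

> **Algorithm** $L'=\mathrm{Coarsen}(L)$
>
> 1. Split each active term of weight $w$ into $\lceil w/\eta\rceil$ equal copies.
> 2. Put each active term into one of $B$ bins, independently and uniformly. Let $L^{(b)}$ be the pool in bin $b$, with its weights multiplied by $B$. Fail if some $L^{(b)}$ has mass above $2$.
> 3. For each bin, take the random word of $L^{(b)}$, replaced by the empty word if its length exceeds $\ell$. Apply Lemma 3.3, independently across bins, to get a measure $\sigma_b$.
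> 4. Create an active term $(\sigma_b(\omega)/B,\,U_\omega)$ for every $b$ and $\omega$ for which this weight is at least $e^{-4\lambda}$. These replace the old active terms.
> 5. Multiply the weight of each waiting term by $t$. Make it active if its weight is now at least $\xi/k$.

### 3.3 Controlling Leverage

The algorithm never looks at the unitaries. We must therefore prove that no active term is ever much more important than its weight suggests.

**Definition 3.4.** An accretive pool with $E=L+L^*$ is *$v$-bounded* if
$$\|D_iE^{-1/2}\|^2\le a\ \text{ for every active }i,\qquad\Big\|\sum_{i\text{ active}}w_iD_iE^{-1}D_i^*\Big\|\le v.$$

The first condition is the one needed for sampling. By itself it would lose logarithmic factors at each level. The second condition controls the variance of a martingale along the random word. Its square root grows only additively, up to a factor $1+2\delta$, and it restores the first condition at every level.

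**Lemma 3.5.** *Let $L$ be $v$-bounded, with $1\le v\le\bar v$ and $E\succeq e^{-\lambda}I$. Suppose it has mass at most $3/2$ and at most $e^\lambda/2$ terms. Suppose at most $k$ terms are waiting, each of weight below $\xi/k$. With probability at least $1-e^{-\lambda}$, the output $L'$ of $\mathrm{Coarsen}$ satisfies*
$$L'\approx_\delta I-(I+tL)^{-1}$$
*and is $v'$-bounded, where $\sqrt{v'}=(1+2\delta)(\sqrt v+7)+\sqrt k$.*

### 3.4 The main algorithm

**Proposition 3.6.** *With probability at least $1-\lambda e^{-\lambda}$, repeated calls to $\mathrm{Coarsen}$ produce a chain for $L_0$. The sizes of the pools, the number of multiplications, and the amount of scalar work are at most $\mathrm{poly}(k,\lambda)$.*

*Proof.* We check the hypotheses of Lemma 3.5 by induction on the level $j$.

By (2), every term of an accretive pool satisfies
$$w_i\|D_iE^{-1/2}\|^2\le1.\tag{6}$$
Hence $L_0$ is $k$-bounded. The recurrence in the lemma gives $\sqrt{v_j}\le(1+2\delta)^j(1+8j)\sqrt k\le\sqrt{\bar v}$.

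Each output has mass at most $1+t\xi\le3/2$. Step 1 adds at most $2/\eta$ terms. Step 3 adds at most two per bin, since the identity is an extra letter. So every pool has at most $k+d(2/\eta+2B)$ terms.

Finally, Facts 2.1 and 2.2 give $E_{j+1}\succeq E_j/(18t)$. Since $(18t)^d\le(t\kappa/\delta)^2$, we have $E_j\succeq e^{-\lambda}I$ throughout.

A union bound over the levels gives the probability. Each new term costs at most $\ell$ multiplications. ∎

To handle graphs, we pass to the group $\Gamma\wr S_m$ of $m\times m$ block permutation matrices with blocks in $\Gamma$. A multiplication or an action in this group costs $m$ such operations in $\Gamma$.

**Lemma 3.7.** *From a cycle system with $m$ edges and a number $\kappa\ge2$, one can write down a pool $L_0$ over $\Gamma\wr S_m$ with $O(\log(m\kappa))$ terms and mass at most $1$, and a contraction $F$. Both $F$ and $F^*$ cost $O(m)$ vector operations. The construction only copies labels. If $\|L^{-1}\|\le\kappa$, then $\|L_0^{-1}\|\le Cm^5\kappa^3$ and*
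$$\|I-FL_0^{-1}F^*L\|\le1/4.$$

*Proof of Theorem 1.2.* Apply Proposition 3.6 to this pool, with $N=mr$ and with $Cm^5\kappa^3$ in place of $\kappa$. Both $k$ and $\lambda$ are $O(\log(mr\kappa))$. Lemma 3.2 gives $Z_0$ with $\|Z_0-L_0^{-1}\|\le1/(8m)$. Since $\|L\|\le2m$, the operator $Z=FZ_0F^*$ satisfies $\|I-ZL\|\le1/2$. No choice made by the algorithm depends on the labels. ∎

### 3.5 Fast-Forwarding

The solver uses walks of geometric length. Theorem 1.3 concerns walks of a fixed length, and for these there is a simpler balanced sampler. It resembles a parallel form of the product replacement algorithm [CLM+95].

> **Algorithm** $\mathrm{Double}(x_1,\dots,x_s)$
>
> Choose a uniformly random permutation $\pi$ of $\{1,\dots,s\}$, and return $(x_1x_{\pi(1)},\dots,x_sx_{\pi(s)})$.

We identify distributions on a finite group $G$ with elements of the group algebra $\mathbb R[G]$. Products are then convolutions.

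**Lemma 3.8.** *Let $|G|\le2^h$. Let $\mu$ and $\nu$ be the distributions of a uniformly random entry of the input and of the output of $\mathrm{Double}$. For every integer $n\ge1$,*
$$\big\|\mathbb E_\pi[\nu^n]-\mu^{2n}\big\|_1\le Ch^{7/2}/\sqrt s.$$

The bound does not depend on $n$. So the error made in one round is not amplified by later rounds, even though the same few products are reused exponentially often.

*Proof of Theorem 1.3.* Let $s$ be the least multiple of $k$ that is at least $C\epsilon^{-2}h^7\log^4T$. Start with $s/k$ copies of each $g_i$. Let $\mu_j$ be the distribution of a random entry after $j$ calls to $\mathrm{Double}$.

For $j<J$, condition on the list after $j$ calls and apply Lemma 3.8. Averaging over that list gives
$$\big\|\mathbb E\big[\mu_{j+1}^{2^{J-j-1}}\big]-\mathbb E\big[\mu_j^{2^{J-j}}\big]\big\|_1\le Ch^{7/2}/\sqrt s.$$
A random entry after $J$ calls has law $\mathbb E\mu_J$. By the triangle inequality, this law is within $CJh^{7/2}/\sqrt s$ of $\mu_0^{2^J}$.

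Run the procedure independently for each power of two in the binary expansion of $T$, and multiply the results. The errors add up to at most $\epsilon$, and there are $O(s\log^2T)$ multiplications. ∎

## 4 Summary

Sparsified elimination can be carried out without leaving the group of labels and without looking at them. This gives a solver for invertible connection Laplacians whose operation count is polylogarithmic in the dimension of the connection. A related algorithm samples the walk generated by a list of elements of a finite group at exponentially large times. Both algorithms preserve letter counts exactly, so that only second-order errors have to concentrate.

Several restrictions remain. We count exact operations, and the exponents of the logarithms are large. A weighted directed graph must come with a decomposition into closed walks, and $m$ is their total length. The sampler requires step probabilities that are multiples of $1/k$, and its cost is polynomial in $1/\epsilon$.

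## References

[AG04] S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. *Phys. Rev. A*, 2004.

[AKM+20] A. Ahmadinejad, J. Kelner, J. Murtagh, J. Peebles, A. Sidford, and S. Vadhan. High-precision estimation of random walks in small space. FOCS 2020.

[APP+23] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS 2023.

[Bab91] L. Babai. Local expansion of vertex-transitive graphs and random generation in finite groups. STOC 1991.

[BBM11] N. Bhatnagar, A. Bogdanov, and E. Mossel. The computational complexity of estimating MCMC convergence time. RANDOM 2011.

[BCL94] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[BDKY15] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

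[BPR22] A. S. Biswas, E. Pyne, and R. Rubinfeld. Local access to random walks. ITCS 2022.

[BS84] L. Babai and E. Szemerédi. On the complexity of matrix group problems I. FOCS 1984.

[CKK+18] M. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS 2018.

[CKP+17] M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC 2017.

[CLM+95] F. Celler, C. Leedham-Green, S. Murray, A. Niemeyer, and E. O'Brien. Generating random elements of a finite group. *Comm. Algebra*, 1995.

[Dix08] J. Dixon. Generating random elements in finite groups. *Electron. J. Combin.*, 2008.

[DT04] J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.

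[HLM+25] J.-T. Hsieh, D. Lee, S. Mohanty, A. Putterman, and R. Zhang. Sparsifying Cayley graphs on every group. Preprint, 2025.

[KLP+16] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC 2016.

[KS16] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS 2016.

[KV86] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 1986.

[NPSS06] A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[OSP23] R. O'Donnell, R. Servedio, and P. Paredes. Explicit orthogonal and unitary designs. arXiv:2310.13597, 2023.

[PS14] R. Peng and D. Spielman. An efficient parallel solver for SDD linear systems. STOC 2014.

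[RV05] E. Rozenman and S. Vadhan. Derandomized squaring of graphs. RANDOM 2005.

[SV03] A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM*, 2003.

[SZ23] S. Sachdeva and Y. Zhao. A simple and efficient parallel Laplacian solver. SPAA 2023.

[Tro11] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A. Background

*Proof of Fact 2.1.* Part 1 follows by taking $y=x$. Part 2 follows from part 1 and the triangle inequality.

For part 3, let $\Delta=A'-A$, $u=A^{-1}x$ and $u'=A'^{-1}x$. Then $A(u-u')=\Delta u'$, so
$$\|u-u'\|_A^2=2\operatorname{Re}\,(u-u')^*\Delta u'\le2\delta\|u-u'\|_A\|u'\|_A.$$
Hence $\|u'\|_A\le\|u\|_A/(1-2\delta)$. By (1),
$$|y^*(u-u')|=|y^*A^{-1}\Delta u'|\le\frac{\delta}{1-2\delta}\|y\|_{A^{-1}}\|x\|_{A^{-1}}.$$

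For part 4, note that adding $cI$ to both matrices preserves their difference and increases the norm. Apply part 3 before and after this addition. ∎

*Proof of Fact 2.2.* Put $z=Px$. Then $x=z+Sx$ and $Sx=tLz$, so
$$2\operatorname{Re}\,x^*Sx=t\|z\|_L^2+2\|Sx\|^2.$$
The second identity is the same calculation for $L^*$.

By (4), $S=\sum_\tau(1-q)q^\tau(I-Q^\tau)$. Every summand has positive semidefinite Hermitian part, because $Q$ is a contraction. The summand with $\tau=1$ is $tL/(1+2t)^2$, and $t/(1+2t)^2\ge1/(9t)$. ∎

## Appendix B. Schur Complement Chains

*Proof of Lemma 3.2.* We view the chain as an approximate block LU factorization. As in [CKK+18], we measure its error in a norm that involves all the levels.

Let $P_j=(I+tL_j)^{-1}$ and $\rho_j=t+\dots+t^j$, with $\rho_0=0$. Define
$$G_j=L_0^{-1}+\rho_jI,\qquad S_j=G_j^{-1}.$$
These matrices are accretive and commute with one another. Put $A_j=t^{-j}L_j$ for $j<d$, and $A_d=\rho_d^{-1}I$. For $1\le j\le d$, put
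$$\widehat A_j=t^{-j}(I-P_{j-1})=(A_{j-1}^{-1}+t^jI)^{-1},\qquad\Delta_j=A_j-\widehat A_j.$$

**The levels stay close to the exact Schur complements.** We have $A_0=S_0$. Suppose that $A_{j-1}\approx_\gamma S_{j-1}$ with $\gamma=3(j-1)\delta$. Since $8\gamma^2\le\delta$, Fact 2.1(4) gives $\widehat A_j\approx_{\gamma+\delta}S_j$. For $j<d$ we have $A_j\approx_\delta\widehat A_j$, so Fact 2.1(2) gives $A_j\approx_{3j\delta}S_j$.

At the last level, $\rho_d\ge\kappa/\delta$ implies $\rho_dI\approx_{\delta/2}G_d$. Hence $A_d\approx_\delta S_d$. For every $j$, it follows that
$$|y^*\Delta_jx|\le6d\delta\,\|x\|_{S_j}\|y\|_{S_j}.\tag{7}$$

**The extended system.** Let $M$ act on vectors $(x_0,\dots,x_d)$. It is the sum of $L_0$, placed in block $(0,0)$, and the Hermitian matrix of the form $\sum_{j=1}^dt^{-j}\|x_j-x_{j-1}\|^2$. The solution of $Mx=b$ is given by
$$x_0=L_0^{-1}\sum_lb_l,\qquad x_j-x_{j-1}=t^j\sum_{l\ge j}b_l.$$
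So block $(j,l)$ of $M^{-1}$ is $G_{\min(j,l)}$.

Let $\widetilde M=M+\mathrm{diag}(0,\Delta_1,\dots,\Delta_d)$. Eliminate its blocks in order. By induction, the pivot at step $j<d$ is
$$A_j+t^{-j-1}I=t^{-j-1}(I+tL_j),$$
and the last pivot is $A_d$. Thus $x=\widetilde M^{-1}b$ is computed by
$$c_0=b_0,\qquad c_{j+1}=b_{j+1}+P_jc_j,\qquad x_d=\rho_dc_d,\qquad x_j=P_j(t^{j+1}c_j+x_{j+1}).\tag{8}$$

**The quality of the preconditioner.** Suppose that $|y^*z|\le\beta\|y\|_{S_l}$ for all $y$. We claim that
$$\|G_{\min(j,l)}z\|_{S_j}\le2\beta.\tag{9}$$
Let $n=\max(j,l)$ and $u=G_n^{-1}G_lz$. Then $G_{\min(j,l)}z=G_ju$. By (1), the left side of (9) equals $\|u\|_{G_j}$, which is at most $\|u\|_{G_n}$. Using (1) again,
$$\|u\|_{G_n}^2=2\operatorname{Re}\,(G_l^*u)^*z\le2\beta\|u\|_{G_l}\le2\beta\|u\|_{G_n}.$$
This proves (9).

Define $|\!|\!|x|\!|\!|=\max_j\|x_j\|_{S_j}$. By (7) and (9), the induced norm of $M^{-1}(\widetilde M-M)$ is at most $12d^2\delta\le1/50$. Therefore $|\!|\!|I-\widetilde M^{-1}M|\!|\!|\le1/49$.

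**Implementation.** By (3), $G_j+G_j^*\succeq I$. Together with (1) and $\|S_j\|\le2$, this gives
$$(\kappa+\rho_d)^{-1}\|x\|\le\|x\|_{S_j}\le2\|x\|.$$
So $|\!|\!|\cdot|\!|\!|$ is within a factor $e^{O(\lambda)}$ of the Euclidean norm.

In (8), replace each $P_j$ by the first $O(t\lambda)$ terms of (4). The replacement is a contraction within $e^{-C\lambda}$ of $P_j$, for a constant $C$ of our choice. The resulting operator $\widetilde Z$ therefore satisfies $|\!|\!|I-\widetilde ZM|\!|\!|\le1/2$. It costs $O(sdt\lambda)$ operations.

Run $O(\lambda+\log(1/\epsilon))$ steps of iterative refinement on $Mx=(b,0,\dots,0)$ with preconditioner $\widetilde Z$, and return $x_0$. This defines $Z$. ∎

## Appendix C. Balanced Sampling

*Proof of Lemma 3.3.* Partition the circle $\mathbb R/\mathbb Z$ into $n$ arcs whose lengths are the letter probabilities $p_1,\dots,p_n$. Choose independent uniform points $u_1,\dots,u_\ell$. For a shift $c$ and a length $\tau$, form the word whose $j$th letter names the arc containing $u_j+c$, for $j\le\tau$.

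With the $u_j$ fixed, let $\sigma_0$ be the law of this word when $c$ is uniform and $\tau$ independently has the prescribed distribution. Under $\sigma_0$, letter $i$ occurs exactly $p_i\,\mathbb E\tau$ times on average.

For each fixed $c$, the points $u_j+c$ are independent and uniform. Hence $\mathbb E\sigma_0$ is the required law. As $c$ goes around the circle, the word changes at most $n\ell$ times. So $\sigma_0$ has support of size $O(n\ell^2)$.

We now shrink the support as in the balanced sampling method of [DT04]. While it has more than $n+1$ words, find a nonzero signed measure $\zeta$ on it whose total mass and $n$ letter counts are all zero. The set of $z$ with $\sigma+z\zeta\ge0$ is a bounded interval with $0$ in its interior. Move to one of its endpoints at random, so that $\mathbb Ez=0$.

Each step removes a word. It preserves the mass, the letter counts, and the expectation of $\sigma$. ∎

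## Appendix D. Analysis of Coarsen

*Proof of Lemma 3.5.* Write
$$P=(I+tL)^{-1},\qquad S=I-P,\qquad H=(S+S^*)^{-1/2}.$$
We must show that $\|H(L'-S)H\|\le\delta$. Fact 2.2 gives
$$\|E^{1/2}PH\|,\ \|E^{1/2}P^*H\|\le t^{-1/2},\qquad\|SH\|,\ \|S^*H\|\le1,\qquad\|E^{1/2}H\|\le3\sqrt t.\tag{10}$$

Let $K$ be the pool of waiting terms. Its mass is at most $\xi$. By (3), both $\|KE^{-1/2}\|$ and $\|K^*E^{-1/2}\|$ are at most $\theta/2$.

Splitting terms changes neither $L$ nor its boundedness. So we assume that all active weights are at most $\eta$.

**Step 1: every bin resembles the whole pool.** Let $(X_i)$, indexed by the active terms, be any of the five families
$$I,\qquad D_iE^{-1/2},\qquad D_i^*E^{-1/2},\qquad E^{-1/2}D_i^*D_iE^{-1/2},\qquad D_iE^{-1}D_i^*.$$
All these matrices have norm at most $a$. For a fixed bin $b$, the matrices $(B\mathbf 1_{i\in b}-1)w_iX_i$ are independent, have mean zero, and have norms at most $Bw_ia$. Since $\sum_iw_i^2\le2\eta$, Fact 2.3(1) bounds their sum by
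$$CBa\sqrt{\lambda\eta}\le\theta/2,$$
except with probability $e^{-3\lambda}$.

Fix a partition for which all $5B$ of these bounds hold. Each $L^{(b)}$ then has mass at most $2$. With $\Delta_b=L^{(b)}-L$, we have
$$\|\Delta_bE^{-1/2}\|,\ \|\Delta_b^*E^{-1/2}\|\le\theta,\qquad\frac1B\sum_b\Delta_b=-K,\tag{11}$$
$$B\sum_{i\in b}w_iD_i^*D_i\preceq2E,\qquad B\sum_{i\in b}w_iD_iE^{-1}D_i^*\preceq(v+1)I.\tag{12}$$
From now on, probabilities and expectations are conditional on this partition.

**Step 2: the mean is correct.** Let
$$\widehat L=tK+\frac1B\sum_{b,\omega}\sigma_b(\omega)(I-U_\omega)$$
be the output before words of tiny weight are discarded. There are at most $e^\lambda$ words, so $\|L'-\widehat L\|\le2e^{-3\lambda}$.

Put $P_b=(I+tL^{(b)})^{-1}$ and $\overline L=tK+B^{-1}\sum_b(I-P_b)$. A random word is longer than $\ell$ with probability at most $e^{-3\lambda}$. Hence $\|\mathbb E\widehat L-\overline L\|\le2e^{-3\lambda}$. Since $\|H\|^2\le9te^\lambda$, these two errors together contribute at most $\delta/4$ to $\|H(L'-S)H\|$.

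Applying the resolvent identity twice gives
$$P_b=P-tP\Delta_bP+t^2P\Delta_bP_b\Delta_bP.$$
Average over $b$. Using (11) and $K-PKP=SK+PKS$, we get
$$\overline L-S=tSK+tPKS-\frac{t^2}B\sum_bP\Delta_bP_b\Delta_bP.$$
By (10), (11) and $\|P_b\|\le1$,
$$\|H(\overline L-S)H\|\le3t^{3/2}\theta+t^{1/2}\theta+t\theta^2\le\delta/4.$$

**Step 3: the sample is close to its mean.** By Lemma 3.3(3), the first sum in (5) makes a contribution to $\widehat L$ that is not random. For the remainder, (10) gives
$$\|HR_\omega H\|\le9t\ell^2a.$$
So $H(\widehat L-\mathbb E\widehat L)H$ is an average of $B$ independent mean-zero matrices of norm at most $18t\ell^2a$. By Fact 2.3(1) and the choice of $B$, its norm is at most $\delta/4$, except with probability $e^{-3\lambda}$. Together with Step 2, this gives $L'\approx_\delta S$.

**Step 4: a random word is nearly a martingale.** This step uses the resolvent method of Kipnis and Varadhan [KV86], in the spirit of the Markov type inequalities of [NPSS06].

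For a word $\omega=(i_1,\dots,i_\tau)$ from bin $b$, put
$$Y_\omega=(U_\omega-I)H,\qquad M_\omega=\sum_{j=1}^\tau U_{i_1}\cdots U_{i_{j-1}}\big(D_{i_j}+\tfrac12L^{(b)}\big)PH.$$
Here $D_i=0$ for the identity letter. Writing $H=SH+PH$ and telescoping gives
$$Y_\omega-M_\omega=(U_\omega-I)SH-\frac12\sum_{j=1}^\tau U_{i_1}\cdots U_{i_{j-1}}L^{(b)}PH.$$
Since $LP=S/t$, we have $\|L^{(b)}PH\|\le1/t+\theta/\sqrt t\le2/t$. Thus
$$\|Y_\omega-M_\omega\|\le2+\tau/t.\tag{13}$$

A random letter satisfies $\mathbb ED_i=-L^{(b)}/2$. So for a random word of given length, the summands $X_j$ of $M_\omega$ are martingale differences.

By (10), $PH^2P^*\preceq E^{-1}/t$ and $HP^*EPH\preceq I/t$. Letter $i$ has probability $Bw_i/2$, and centering can only decrease second moments. So (12) gives
$$\|X_j\|\le2\sqrt{a/t},\qquad\mathbb E_{j-1}X_jX_j^*\preceq\frac{v+1}{2t}I,\qquad\mathbb E_{j-1}X_j^*X_j\preceq\frac1tI.\tag{14}$$

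**Step 5: the variance bound.** The length of the untruncated random word has $\mathbb E\tau=2t$ and $\mathbb E\tau^2\le10t^2$. By (14),
$$\|\mathbb EM_\omega M_\omega^*\|\le v+1.$$
Also $\mathbb E(2+\tau/t)^2\le25$. The map $Y\mapsto\|\mathbb EYY^*\|^{1/2}$ is a norm on random matrices. So (13) gives
$$\|\mathbb EY_\omega Y_\omega^*\|^{1/2}\le\sqrt{v+1}+5.$$
Replacing long words by the empty word only decreases $Y_\omega Y_\omega^*$.

Every word of length at most $\ell$ has $\|Y_\omega\|^2\le9t\ell^2a$. We may therefore apply Fact 2.3(1) across the bins, as in Step 3. Except with probability $e^{-3\lambda}$,
$$\Big\|\frac1B\sum_{b,\omega}\sigma_b(\omega)Y_\omega Y_\omega^*\Big\|^{1/2}\le\sqrt v+7.\tag{15}$$

**Step 6: the bound on each word.** Fix a length $\tau\le\ell$. By (14), Fact 2.3(2) applies with $\sigma^2=9\lambda v$ and $R=2\sqrt{a/t}$. Combining it with (13), we find that except with probability $e^{-6\lambda}$,
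$$\|Y_\omega\|^2\le C\lambda^2(v+a/t)\le\frac{C}{C_1}(t\bar v+a)\le a/2.$$
The constant $C$ does not depend on $C_1$, so the last inequality holds when $C_1$ is large.

By Lemma 3.3(2), the words that violate this bound have expected total weight at most $e^{-6\lambda}$ in $\widehat L$. By Markov's inequality, their total weight is below $e^{-4\lambda}$, except with probability $e^{-2\lambda}$. In that case the algorithm discards all of them.

**Conclusion.** Let $E'=L'+L'^*$. Since $L'\approx_\delta S$, we have $E'^{-1}\preceq(1+2\delta)^2H^2$. By Step 6, every retained word satisfies the first condition of Definition 3.4. By (15), these words contribute at most $(1+2\delta)^2(\sqrt v+7)^2$ to the second.

A newly activated term has weight at least $\xi/k$. By (6), it satisfies the first condition and contributes at most $1$ to the second. There are at most $k$ such terms, so $L'$ is $v'$-bounded.

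The total failure probability is at most $(5B+2)e^{-3\lambda}+e^{-2\lambda}\le e^{-\lambda}$. ∎

## Appendix E. From Graphs to Pools

*Proof of Lemma 3.7.* We give each edge its own copy of its tail, and tie the copies of a vertex together by a heavy cycle. We may assume that every vertex has an outgoing edge, since $L$ is otherwise singular.

For an edge $e$, let $e^+$ be the next edge in its closed walk. Consider vectors $y$ with one block per edge, and define
$$(Jx)_e=x_{\mathrm{tail}(e)},\qquad(Ky)_e=w_e(y_e-g_ey_{e^+}).$$
Then $L=J^*KJ$, $\|K\|\le2$, and $I\preceq J^*J\preceq mI$. In particular, $\|L\|\le2m$.

Let $W=2^p$ be the least power of two above $Cm^4\kappa^2$. For $0\le j\le p$, define
$$(V_jy)_e=\begin{cases}g_ey_{e^+}&\text{if the binary digit of }w_e\text{ with value }2^{-j}\text{ is }1,\\y_e&\text{otherwise.}\end{cases}$$
Weights are constant on closed walks, so $V_j\in\Gamma\wr S_m$. Let $\Pi$ cyclically permute the edges leaving each vertex, with identity labels. Set
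$$K'=\sum_{j=0}^p2^{-j}(I-V_j),\qquad A=W(I-\Pi)+K',\qquad L_0=\frac{A}{W+2}.$$
The pool $L_0$ has $p+2$ terms and mass at most $1$. Also $\|K-K'\|\le2/W$.

Write matrices in block form with respect to the range of $J$ and its orthogonal complement. Use the isometry $J(J^*J)^{-1/2}$ as coordinates on the range. Then
$$K_{11}=(J^*J)^{-1/2}L(J^*J)^{-1/2},\qquad\|K_{11}^{-1}\|\le m\kappa.$$

The matrix $I-\Pi$ is normal, and its kernel is the range of $J$. Its nonzero eigenvalues have modulus at least $4/m$. Hence $\|A_{22}^{-1}\|=O(m/W)$, while $A_{12}$ and $A_{21}$ have norm $O(1)$.

The Schur complement of $A$ onto the first block is therefore $K_{11}+O(m/W)$. By the block inverse formula,
$$\|A^{-1}\|=O(m\kappa),\qquad(A^{-1})_{11}=K_{11}^{-1}+O(m^3\kappa^2/W).$$
The first bound gives $\|L_0^{-1}\|=O(m^5\kappa^3)$.

Take $F=(W+2)^{-1/2}(J^*J)^{-1}J^*$. Then
$$FL_0^{-1}F^*=(J^*J)^{-1/2}(A^{-1})_{11}(J^*J)^{-1/2}=L^{-1}+O(m^3\kappa^2/W).$$
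Multiplying by $L$ gives an error of $O(m^4\kappa^2/W)$, which is at most $1/4$ by the choice of $W$. ∎

## Appendix F. Analysis of Double

We first bound the fluctuation of a sum along a random permutation.

**Lemma F.1.** *Let $\phi(i,j)$ be $N\times N$ matrices for $1\le i,j\le s$. Let $X=\sum_i\phi(i,\pi(i))$ for a uniformly random permutation $\pi$. Then*
$$\mathbb E\|X-\mathbb EX\|^2\le\frac{C\log2N}{s}\sum_{i,j}\|\phi(i,j)\|^2.$$

*Proof.* Put $r_i=s^{-1}\sum_j\|\phi(i,j)\|^2$, and order the rows so that $r_1\ge\dots\ge r_s$. Reveal $\pi(1),\pi(2),\dots$ in turn. For $i<s$, the $i$th increment of the Doob martingale of $X$ is
$$\phi(i,\pi(i))-\frac1{s-i}\sum_{i'>i}\phi(i',\pi(i))$$
minus its conditional mean. The last increment is zero.

Since $\pi(i)$ is uniform and $r_{i'}\le r_i$, the $i$th increment has expected squared norm at most $16r_i$. Apply Fact 2.3(3). ∎

Fix the list $x_1,\dots,x_s$. For a seminorm $\mathcal N$ on $\mathbb R[G]$, define
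$$\overline{\mathcal N}^{\,2}=\frac1{s^2}\sum_{i,j}\mathcal N(x_i-x_j)^2.$$

The next lemma expresses all differences in the list through $h$ random ones. Its proof randomizes the cube doubling argument of Babai and Szemerédi [BS84]. Short relations are used in a related way to sparsify Cayley graphs in [HLM+25].

**Lemma F.2.** *There are random elements $x_*\in G$ and $a_p,c_{ip}\in\mathbb R[G]$, for $p\le h$ and $i\le s$, with the following properties.*

1. *Always, $x_i-x_*=\sum_pa_pc_{ip}$ for every $i$.*
2. *Always, $s^{-1}\sum_i\|c_{ip}\|_1^2\le4$ for every $p$.*
3. *For every seminorm $\mathcal N$ and every $p$, $\mathbb E\,\mathcal N(a_p)^2\le\overline{\mathcal N}^{\,2}$.*

*Proof.* Let $x_*$ be a uniformly random entry of the list, and put $y_i=x_ix_*^{-1}$. Start with $K_0=\{1\}$. At stage $p$, let
$$W_p=\{i:y_i\notin K_{p-1}^{-1}K_{p-1}\},\qquad u_p=|W_p|/s.$$
If $W_p$ is empty, stop, and set all remaining $a_p$ and $c_{ip}$ to zero. Otherwise choose $j_p\in W_p$ uniformly, and let $K_p=K_{p-1}\cup K_{p-1}y_{j_p}$.

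This union is disjoint, so there are at most $h$ stages. The sets $W_p$ decrease.

Let $p(i)$ be the last stage with $i\in W_{p(i)}$, or $0$ if there is none. Then $y_i\in K_{p(i)}^{-1}K_{p(i)}$. So $y_i$ is a word in the elements $y_{j_p}^{\pm1}$ with $p\le p(i)$, in which each $p$ occurs at most twice. Apply the identities
$$z_1\cdots z_n-1=\sum_l(z_l-1)z_{l+1}\cdots z_n,\qquad z^{-1}-1=-(z-1)z^{-1}.$$
They give $y_i-1=\sum_p(y_{j_p}-1)\hat c_{ip}$, where $\|\hat c_{ip}\|_1\le2$, and $\hat c_{ip}=0$ unless $i\in W_p$.

Set
$$a_p=\sqrt{u_p}\,(x_{j_p}-x_*),\qquad c_{ip}=x_*^{-1}\hat c_{ip}x_*/\sqrt{u_p}.$$
The first two properties follow. Given $x_*$ and the earlier stages, the mean of $\mathcal N(a_p)^2$ is $s^{-1}\sum_{j\in W_p}\mathcal N(x_j-x_*)^2$. Extending the sum to all $j$ and averaging over $x_*$ proves the third. ∎

Let $\Delta=\nu-\mu^2$. A *test* is a linear map $\Lambda$ from $\mathbb R[G]$ to square matrices of dimension at most $|G|^2$, such that $\|\Lambda(g)\|\le1$ for all $g\in G$.

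**Lemma F.3.** *For each test $\Lambda$ there is a function $\gamma_\Lambda(\pi)\ge0$, with $\mathbb E_\pi\gamma_\Lambda\le Ch^{5/2}/\sqrt s$, that has the following property for every $\pi$. Suppose that a linear functional $\Phi$ and seminorms $\mathcal N,\mathcal N'$ satisfy*
$$|\Phi(azb)|\le\mathcal N(a)\,\|\Lambda(z)\|\,\mathcal N'(b)\qquad\text{for all }a,z,b\in\mathbb R[G].$$
*Then $|\Phi(\Delta)|\le\gamma_\Lambda(\pi)\,\overline{\mathcal N}\,\overline{\mathcal N'}$. The functional and the seminorms may depend on $\pi$.*

*Proof.* Take the decomposition of Lemma F.2. Apply the same lemma independently to the opposite group, to get $x_j-x_\circ=\sum_qc'_{jq}b_q$. Write $\mathbb E'$ for expectation over these choices, which are independent of $\pi$.

Because $\pi$ is a permutation,
$$\Delta=\frac1s\sum_i(x_i-x_*)(x_{\pi(i)}-x_\circ)-(\mu-x_*)(\mu-x_\circ).$$
The subtracted term is the mean of the first term over $\pi$. Therefore $\Delta=\sum_{p,q}a_pz_{pq}b_q$, where
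$$z_{pq}=\frac1s\sum_ic_{ip}c'_{\pi(i)q}-\frac1{s^2}\sum_{i,j}c_{ip}c'_{jq}.$$

We have $\|\Lambda(cc')\|\le\|c\|_1\|c'\|_1$. So Lemma F.1 and Lemma F.2(2) give $\mathbb E_\pi\|\Lambda(z_{pq})\|^2\le Ch/s$. Define
$$\gamma_\Lambda(\pi)=\sum_{p,q}\big(\mathbb E'\|\Lambda(z_{pq})\|^2\big)^{1/2}.$$
The bound on its mean follows from Jensen's inequality.

Now fix $\pi$. Since $\Delta$ does not depend on the auxiliary choices,
$$|\Phi(\Delta)|\le\sum_{p,q}\mathbb E'\big[\mathcal N(a_p)\,\mathcal N'(b_q)\,\|\Lambda(z_{pq})\|\big].$$
Apply Cauchy–Schwarz, the independence of $a_p$ and $b_q$, and Lemma F.2(3). ∎

*Proof of Lemma 3.8.* We use Lemma F.3 twice.

**Step 1: the new walk smooths at least half as fast as the old one.** This is a singular value approximation in the sense of [APP+23]. Let $\mathcal R(z)$ be right multiplication by $z$ on $\ell_2(G)$. It is a test. Its adjoint is $\mathcal R(z^*)$, where $g^*=g^{-1}$.

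For $u,v\in\ell_2(G)$, take
$$\Phi(z)=\langle uz,v\rangle,\qquad\mathcal N(a)=\|ua\|,\qquad\mathcal N'(b)=\|vb^*\|.$$
Then $\overline{\mathcal N}^{\,2}=2(\|u\|^2-\|u\mu\|^2)$, and similarly for $\mathcal N'$. With $\gamma=\gamma_{\mathcal R}(\pi)$, we obtain
$$|\langle u\Delta,v\rangle|\le2\gamma\big(\|u\|^2-\|u\mu\|^2\big)^{1/2}\big(\|v\|^2-\|v\mu^*\|^2\big)^{1/2}.\tag{16}$$

Put $V=\|u\|^2-\|u\mu^2\|^2$. It is at least $\|u\|^2-\|u\mu\|^2$, so (16) gives $\|u\Delta\|^2\le4\gamma^2V$.

Next, let $w=u\mu$, $v=w\mu$, and $A=\mathcal R(\mu\mu^*)$. Since $A-A^2\preceq I-A$,
$$\|v\|^2-\|v\mu^*\|^2=\langle w,(A-A^2)w\rangle\le\|w\|^2-\|w\mu\|^2\le V.$$
So (16) also gives $|\langle u\Delta,u\mu^2\rangle|\le2\gamma V$.

Call $\pi$ *good* if $\gamma\le1/10$. Expanding $u\nu=u\mu^2+u\Delta$, we find that for good $\pi$ and all $u$,
$$\|u\|^2-\|u\nu\|^2\ge(1-4\gamma-4\gamma^2)V\ge\tfrac12\big(\|u\|^2-\|u\mu\|^2\big).\tag{17}$$

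**Step 2: entropy bounds the total roughness.** We use an entropy argument of the kind in [BDKY15]. For a distribution $\alpha$ on $G$, put
$$\mathcal D(\alpha)^2=\frac1{s^2}\sum_{i,j}\|\alpha(x_i-x_j)\|_1^2,\qquad\mathcal D'(\alpha)^2=\frac1{s^2}\sum_{i,j}\|(x_i-x_j)\alpha\|_1^2.$$
Let $u$ be the pointwise square root of $\alpha$. By Cauchy–Schwarz, $\|\alpha x-\alpha y\|_1\le2\|ux-uy\|$ for $x,y\in G$. Hence $\mathcal D(\alpha)^2\le8(1-\|u\mu\|^2)$.

Let $\mathrm H$ denote entropy in nats. Recall that $\|\sqrt\alpha-\sqrt{\alpha'}\|^2\le\mathrm{KL}(\alpha\,\|\,\alpha')$ for any two distributions. For any distribution $\beta$, the mean $u\beta$ minimizes the expected squared distance to $ug$, where $g\sim\beta$. Therefore
$$1-\|u\beta\|^2=\mathbb E\|ug-u\beta\|^2\le\mathbb E\big\|ug-\sqrt{\alpha\beta}\big\|^2\le\mathbb E\,\mathrm{KL}(\alpha g\,\|\,\alpha\beta)=\mathrm H(\alpha\beta)-\mathrm H(\alpha).$$

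For good $\pi$, this and (17) give
$$\mathcal D(\alpha)^2\le16\big(\mathrm H(\alpha\nu)-\mathrm H(\alpha)\big).$$
The same argument with left multiplication, and without (17), gives
$$\mathcal D'(\alpha)^2\le8\big(\mathrm H(\mu\alpha)-\mathrm H(\alpha)\big).$$
Entropy never decreases under convolution, and it is at most $h$. So for good $\pi$,
$$\sum_{j\ge0}\mathcal D(\nu^j)^2\le16h,\qquad\sum_{j\ge0}\mathcal D'(\mu^j)^2\le8h.\tag{18}$$

**Step 3: telescoping.** Fix $f:G\to[-1,1]$, and extend it linearly to $\mathbb R[G]$. Let $\Lambda(z)$ be the diagonal matrix with entries $f(gzg')$, indexed by $(g,g')\in G^2$. This is a test, and for all distributions $\alpha,\beta$,
$$|f(\alpha azb\beta)|\le\|\alpha a\|_1\,\|\Lambda(z)\|\,\|b\beta\|_1.$$
By Lemma F.3, $|f(\alpha\Delta\beta)|\le\gamma_\Lambda(\pi)\,\mathcal D(\alpha)\,\mathcal D'(\beta)$.

Now write
$$\nu^n-\mu^{2n}=\sum_{j=0}^{n-1}\nu^j\,\Delta\,\mu^{2(n-1-j)}.$$
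For good $\pi$, Cauchy–Schwarz and (18) give $|f(\nu^n-\mu^{2n})|\le12h\,\gamma_\Lambda(\pi)$. For other $\pi$ this quantity is at most $2$, and by Markov's inequality those $\pi$ have probability at most $10\,\mathbb E\gamma_{\mathcal R}$. Hence
$$\big|f\big(\mathbb E_\pi[\nu^n]-\mu^{2n}\big)\big|\le12h\,\mathbb E\gamma_\Lambda+20\,\mathbb E\gamma_{\mathcal R}\le Ch^{7/2}/\sqrt s.$$
Maximizing over $f$ completes the proof. ∎
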